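# Optimal Exponents and Prices for One Greedy Pass on Submodular Knapsack with a Large Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Power Density maximizes a monotone submodular function under a knapsack constraint by ranking elements by $f(e\mid S)/c(e)^\theta$. We ask which exponent is best in the worst case, and whether some other function of the cost is a better denominator. Let the costs lie in $[1,r]$, let the budget be $b$, and put $k=b/r$. For fixed $r>1$ and $b\to\infty$, the exponent $1-\frac{r-1}{b\ln r}$ attains the best ratio up to $O(k^{-2})$ and beats both $\theta=0$ and $\theta=1$. For every $k\ge4$ and every $r$, an exponential denominator achieves $1-(1-z)^{k-1}$, where $(k-1)z-\ln(1-z)=1$. Asymptotically, this halves the gap between $1-1/e$ and the density guarantee $1-e^{-(1-1/k)}$. For every integer $k\ge10$, the same denominator achieves $1-(1-1/k)(1-z)^{k-2}$, and no function of the cost guarantees more for all $r$.

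## Introduction

Let $f$ be monotone and submodular with $f(\emptyset)=0$. Dividing costs and budget by $r$, we assume throughout that the costs lie in $[1/r,1]$ and the budget is $k$.

A *price* is any function $\varphi:(0,1]\to(0,\infty)$, possibly depending on $k$ and $r$. *Greedy Price Density* starts from $S=\emptyset$. While some element fits, it adds a fitting element that maximizes $f(e\mid S)/\varphi(c(e))$, breaking ties arbitrarily. We write $\alpha_\varphi(r,k)$ for its worst-case approximation ratio. Greedy Power Density is the case $\varphi(y)=y^\theta$ with $\theta\in[0,1]$, and we write $\alpha_\theta$ for its ratio.

The guarantee in [1, Theorem A.9] has the form $1-e^{-\gamma(\theta)}$, where $\gamma(\theta)$ is a maximum of four exponential functions of $\theta$. Since $\gamma$ is convex, this guarantee is always largest at an endpoint. It therefore cannot tell us whether an interior exponent ever helps. We prove three results.

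- For fixed $r>1$ and large $b$, an interior exponent does help. We find the best ratio up to $O(k^{-2})$ and an exponent attaining it (Theorem B.3).
- For real $k\ge4$, an exponential price achieves $1-(1-z)^{k-1}$ for all $r$ (Theorem C.4).
- For integer $k\ge10$, this price has exactly the best guarantee over all $r$ among all prices, including discontinuous and non-monotone ones (Theorem D.3).

**Earlier work.** Lin and Bilmes [2] used the exponent in document summarization. Baliga, Xie and Byju [3] show that every fixed $\theta\ne1$ has ratio $0$ when costs are unrestricted. For $\theta=1$, the guarantee $1-e^{-(1-1/k)}$ appears in [1, 3], and it is the best previous bound for all $r$ that we know for a single greedy pass. Greedy+Max [7], which also augments every prefix, guarantees $1/2$ for arbitrary costs.

The idea of an exponential denominator is due to Jiang et al. [4]. They use $1-e^{-c/B'}$, with $B'$ the budget left after enumeration, inside an $O(n^2)$-query algorithm of ratio $1-1/e$ on $n$ elements. What we add is the optimal rate, the guarantee of one pass on its own, and optimality among all prices.

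Algorithms with enumeration or guessing reach or approach $1-1/e$ [4, 5, 6, 8, 9]. Our optimality claims concern Greedy Price Density only. As in [3], we bound a missed optimal element by the greedy score at the last step where it fits. Our hard instances use the filler technique of [3, 5].

## A Analysis of Greedy Price Density

Fix an optimal solution $OPT$ and scale $f$ so that $f(OPT)=1$. Suppose step $i$ adds $u_i$ and produces $S_i$. Put
$$y_i:=c(u_i),\quad t_i:=y_1+\dots+y_i,\quad R_i:=1-f(S_i)\ge0,\quad d_i:=\frac{f(u_i\mid S_{i-1})}{\varphi(y_i)}.$$
If budget remains at the end, append dummy steps with $y_i\in(0,1]$, $S_i=S_{i-1}$ and $d_i=0$, so that the last step $l$ has $t_l=k$. Put $d_{l+1}:=0$.

The greedy rule and submodularity give $d_1\ge\dots\ge d_{l+1}$ and
$$f(o\mid S_{i-1})\le\varphi(c(o))\,d_i\qquad\text{for } o\in OPT \text{ with } c(o)\le k-t_{i-1}.\tag{1}$$
At a dummy step, (1) holds because such an $o$ has already been selected. Define
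$$M(w):=\sum_{o\in OPT,\ c(o)>w}\varphi(c(o)),\qquad \Phi:=M(0).$$

The first lemma splits the run at a chosen time $\sigma$. Its second part credits the steps taken after optimal elements stop fitting, which the analysis in [1] does not use.

**LEMMA A.1.** *Let $\varphi$ be nondecreasing, with $\varphi(0):=0$. Let $0\le\sigma\le k-1$, let $t_{j-1}\le\sigma<t_j$, and put*
$$y':=\sigma-t_{j-1},\qquad R(\sigma):=R_{j-1}-\varphi(y')d_j,\qquad W_i:=\sum_{m=j}^{i}\varphi(y_m)-\varphi(y').$$
*For every $\Phi'\ge\Phi$,*
$$R(\sigma)\le\Big(1-\frac{\varphi(y')}{\Phi'}\Big)^+\prod_{i<j}\Big(1-\frac{\varphi(y_i)}{\Phi'}\Big)^+.\tag{2}$$
*Moreover, with the maximum taken over $j\le i\le l$ such that $M(k-t_i)>0$,*
$$R_l\le R(\sigma)\cdot\max_i\frac{M(k-t_i)}{M(k-t_i)+W_i}.\tag{3}$$

**PROOF.** For $i\le j$, inequality (1) applies to all of $OPT$. Hence $R_{i-1}\le\sum_o f(o\mid S_{i-1})\le\Phi'd_i$. Substituting this into $R_i=R_{i-1}-\varphi(y_i)d_i$ and into the definition of $R(\sigma)$ gives (2).

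For $o\in OPT$, let $\tau(o)$ be the first $i$ with $k-t_i<c(o)$. Then $\tau(o)\ge j$, and (1) applies to $o$ at step $\tau(o)$. Thus
$$R_l\le\sum_o f(o\mid S_l)\le\sum_o\varphi(c(o))d_{\tau(o)}=\sum_{i=j}^l(d_i-d_{i+1})M(k-t_i).$$
Summation by parts also gives $R(\sigma)-R_l=\sum_{i=j}^l(d_i-d_{i+1})W_i$.

Let $q$ be the maximum in (3). Then $(1-q)M(k-t_i)\le qW_i$ for every $i\ge j$. It follows that $(1-q)R_l\le q(R(\sigma)-R_l)$, which is (3). $\square$

The second lemma builds hard instances for an arbitrary price.

**LEMMA A.2.** *Consider a set $O$ with $c(O)\le k$, and $J$ further elements, called decoys, whose costs $y_1,\dots,y_J$ sum to at most $k$. All costs lie in $[1/r,1]$. For $o\in O$ let $m_{o,1}\ge\dots\ge m_{o,J+1}\ge0$. Put $R_i:=\sum_om_{o,i+1}$ and $d_i:=(R_{i-1}-R_i)/\varphi(y_i)$. Suppose that*

1. *$R_0=1$ and $d_1\ge\dots\ge d_J>0$;*
2. *$m_{o,i}\le\varphi(c(o))d_i$ for all $o$ and all $i\le J$;*
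3. *$c(o)>k-\sum_iy_i$ whenever $m_{o,J+1}>0$.*

*Then $\alpha_\varphi(r,k)\le1-R_J$.*

**PROOF.** We define a weighted coverage function. For $i\le J+1$, the point $(o,i)$ has weight $m_{o,i}-m_{o,i+1}$, where $m_{o,J+2}:=0$. Element $o$ covers all points $(o,\cdot)$, so $f(O)=1$. Decoy $i$ covers all points $(\cdot,i)$ and a private point of weight $\epsilon(R_{i-1}-R_i)/i$.

After the first $i-1$ decoys have been selected, $o$ has gain $m_{o,i}$. Decoy $i$ then has score $(1+\epsilon/i)d_i$, which is strictly the largest by conditions 1 and 2. So the decoys are selected in order. By condition 3, no element of positive gain fits afterwards. Let $\epsilon\to0$. $\square$

With $\Phi=\sum_{o\in O}\varphi(c(o))$ and $R_0=1$, we call the choice
$$R_i=\Big(1-\frac{\varphi(y_i)}{\Phi}\Big)R_{i-1},\qquad m_{o,i}=\frac{\varphi(c(o))}{\Phi}R_{i-1}\tag{4}$$
*proportional*. It has $d_i=R_{i-1}/\Phi$, and it satisfies conditions 1 and 2 whenever all $\varphi(y_i)<\Phi$.

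## B Analysis of the Best Exponent

In this section $r>1$ is fixed, $k\to\infty$, and $\varphi(y)=y^\theta$. Implied constants depend only on $r$. Write $\theta=1-\eta/k$ and define
$$A(\eta):=\max_{1/r\le x\le1}(x-\eta\ln x),\qquad B(\eta):=\max_{1/r\le y\le1}\Big(\eta\ln y-\frac y2\Big),\qquad L:=A+B.$$
Put $\eta_1:=2/\ln r$.

**LEMMA B.1.** *For $0\le\eta\le\eta_1$, it holds that $1-\alpha_\theta\ge e^{-1}(1+L(\eta)/k)-O(k^{-2})$. For $\eta_1\le\eta\le k$, the same holds with $3/2$ in place of $L(\eta)$.*

**PROOF.** Let $x,y\in[1/r,1]$. For large $k$ there are $\hat x,\hat y\in[1/r,1]$, within $O(1/k)$ of $x,y$, such that $k/\hat x$ and $J:=(k-\hat x+1/k)/\hat y$ are integers. Let $O$ consist of $k/\hat x$ elements of cost $\hat x$, and take $J$ proportional decoys of cost $\hat y$. Lemma A.2 gives
$$1-\alpha_\theta\ge\Big(1-\frac{\hat x}{k}\Big(\frac{\hat y}{\hat x}\Big)^\theta\Big)^J.\tag{5}$$
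For $\eta\le\eta_1$, the logarithm of the right side is
$$-1+\frac{x-\eta\ln x+\eta\ln y-y/2}{k}+O(k^{-2}).$$
Maximizing over $x,y$ proves the first claim.

For the second, take $x=1/r$ and $y=1$. Then $\hat y>\hat x$, so the right side of (5) increases with $\eta$. At $\eta_1$, the numerator above equals $1/r+3/2$. $\square$

**LEMMA B.2.** *For $0\le\eta\le\eta_1$, it holds that $1-\alpha_\theta\le e^{-1}(1+L(\eta)/k)+O(k^{-2})$.*

**PROOF.** Let $\sigma$ be the largest $t_i$ not exceeding $k-5$. Then $y'=0$ and $\lambda:=k-\sigma\in[5,6)$. If some step $i<j$ is a dummy, then $R_l\le R_{i-1}\le\Phi d_i=0$. We may therefore assume that $y_i\in[1/r,1]$ for $i<j$.

On this interval, $\varphi(y)=y\,(1-\eta\ln y/k+O(k^{-2}))$. Hence
$$\xi:=\sum_{o\in OPT}\big(\varphi(c(o))-c(o)\big)=-\frac\eta k\sum_{o\in OPT}c(o)\ln c(o)+O(1/k)$$
is nonnegative and bounded, and $\Phi\le k+\xi$. For $y\in[1/r,1]$,
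$$-\ln\Big(1-\frac{\varphi(y)}{k+\xi}\Big)=\frac yk\Big(1+\frac{y/2-\eta\ln y-\xi}{k}+O(k^{-2})\Big).$$
Inequality (2) now gives
$$\ln R(\sigma)\le-1+\frac{\lambda+B(\eta)+\xi}{k}+O(k^{-2}).\tag{6}$$

Let $i$ attain the maximum in (3), and put $w:=k-t_i<1$. Since $\varphi(y)\ge y$ on $(0,1]$, we have $W_i\ge\lambda-w>4$.

Let $qk$ be the total cost of the optimal elements of cost above $w$, and let $q':=\max\{q,1/2\}$. Then $M(w)\le q'k+\xi$ and $1/q'\ge1+(1-q)/2$. Therefore
$$\ln\Big(1+\frac{W_i}{M(w)}\Big)\ge\frac{\lambda-w}{q'k}-O(k^{-2})\ge\frac{\lambda-w+2(1-q)}{k}-O(k^{-2}).\tag{7}$$
Put $x:=\max\{w,1/r\}$. Since $\eta\ln r\le2$, we have $\xi\le-\eta\ln x+2(1-q)+O(1/k)$. Combining this with (3), (6) and (7) yields
$$\ln R_l\le-1+\frac{B(\eta)+w-\eta\ln x}{k}+O(k^{-2}).$$
Finally, $w-\eta\ln x\le x-\eta\ln x\le A(\eta)$. $\square$

Define
$$\eta^*:=\frac{1-1/r}{\ln r},\qquad L^*(r):=\begin{cases}1/2,&\text{if }\eta^*\ge1/2,\\ 1-\eta^*+\eta^*\ln(2\eta^*),&\text{otherwise.}\end{cases}$$

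**THEOREM B.3.** *Fix $r>1$, let $b\to\infty$, and put $\theta^*:=1-\frac{r-1}{b\ln r}$. Then $\alpha_{\theta^*}$ and $\sup_{\theta\in[0,1]}\alpha_\theta$ both equal*
$$1-\frac1e-\frac{L^*(r)}{ek}+O(k^{-2}).$$
*Moreover, $\alpha_{\theta^*}>\max\{\alpha_0,\alpha_1\}$ for all sufficiently large $b$.*

**PROOF.** Note that $\theta^*=1-\eta^*/k$ and $\eta^*<\eta_1$. Convexity in $x$ gives $A(\eta)=\max\{1,\ 1/r+\eta\ln r\}$, and the two terms meet at $\eta^*$. The function $B$ is a maximum of affine functions with slopes in $[-\ln r,0]$. So $L$ is nonincreasing up to $\eta^*$ and nondecreasing afterwards.

Since $\eta^*\ge1/r$, the maximum defining $B(\eta^*)$ is attained at $y=\min\{1,2\eta^*\}$. Hence $L(\eta^*)=L^*(r)$. Also $\eta^*\ln y-y/2<-1/(2r)$ on $[1/r,1]$, so
$$L^*(r)<1-\frac1{2r}=L(0)<\frac32.$$
Both claims follow from Lemmas B.1 and B.2. $\square$

## C Analysis of the Exponential Price

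Let $k\ge4$ be real, and let $z\in(0,1)$ be the unique root of $(k-1)z-\ln(1-z)=1$. Put
$$\mu:=-\ln(1-z),\qquad\delta:=\mu-z,\qquad\varphi(y)=\varphi_k(y):=1-e^{-\mu y}.$$
Thus $\varphi(1)=z$, $(k-1)z=1-\mu$ and $kz=1-\delta<1$.

Let $\psi(v):=-\ln(1-v)-v$ and $g(v):=\psi(v)/v=v/2+v^2/3+\cdots$, and put $\gamma:=g(z)=\delta/z$. The series gives
$$\frac z2\le\gamma\le\frac{z}{2(1-z)}\le z,\qquad 0<k\mu-1=(k-1)\delta=\gamma(1-\mu)\le\frac z2.\tag{8}$$

Let $E:=\Phi-1$. Since $\mu x=\varphi(x)+\psi(\varphi(x))$ and $c(OPT)\le k$, it holds that
$$E+\sum_{o\in OPT}\psi\big(\varphi(c(o))\big)\le(k-1)\delta.\tag{9}$$

A *level* is a number $w\in[0,1)$ with $M(w)>0$. For a given level we write
$$M:=M(w),\qquad v:=\varphi(w),\qquad s:=z-v,\qquad\Delta:=\sum_{o\in OPT,\ c(o)\le w}\psi\big(\varphi(c(o))\big).$$

**LEMMA C.1.** *If $\Phi\le\Phi'\le1$, then $R_l\le e^{-\mu(k-1)/\Phi'}$.*

**PROOF.** Bernoulli's inequality gives $1-\varphi(y)/\Phi'\le(1-\varphi(y))^{1/\Phi'}=e^{-\mu y/\Phi'}$. Apply Lemma A.1 with $\sigma=k-1$. $\square$

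**LEMMA C.2.** *Every level satisfies $M\le1+z/2$ and*
$$\gamma M+E\le\gamma(1-\mu)+Cs-\Delta,$$
*where $C=3/4$. If $k\ge10$, one may take $C=3/5$.*

**PROOF.** Since $g$ is increasing, every element counted in $M$ has $\psi(\varphi(c(o)))\ge g(v)\varphi(c(o))$. Hence (8) and (9) give
$$E+g(v)M+\Delta\le\gamma(1-\mu),\qquad(1+g(v))M\le1+z/2.$$
It remains to show that $(\gamma-g(v))M\le Cs$. The function
$$\beta(v):=\frac1{1+g(v)}=\int_0^1(1-v)^t\,dt$$
is decreasing and concave. Therefore
$$(\gamma-g(v))M\le\Big(1+\frac z2\Big)\frac{\beta(v)-\beta(z)}{\beta(z)}\le\Big(1+\frac z2\Big)\frac{|\beta'(z)|}{\beta(z)}\,s.$$
The coefficient of $s$ increases with $z$ and equals $(1+\frac z2)\big(\frac1{(1-z)\mu}-\frac1z\big)$. It is below $0.715$ at $z=1/4$ and below $0.574$ at $z=1/10$. The lemma follows because $z<1/k$. $\square$

**LEMMA C.3.** *Let $z/2\le h\le z$ and $0\le\varepsilon<1-z$. If every level satisfies*
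$$(h+\varepsilon)M+E^+\le(1-z-\varepsilon)(h+s),\tag{10}$$
*then $R_l\le(1-z)^{k-2}(1-z-\varepsilon)$.*

**PROOF.** Choose $a$ with $\varphi(a)=z-h$. By concavity, $0\le a\le1/2$. Apply Lemma A.1 with $\sigma:=k-2+a$, for which $e^{-\mu\sigma}=(1-z)^{k-2}(1-z+h)$.

We first show that
$$R(\sigma)\le e^{-\mu\sigma}\big(1+(1-z/2)E^+\big).\tag{11}$$
If $E\le0$, this is (2) with $\Phi'=1$. If $E>0$, then $1-\varphi(y)/\Phi=(E+e^{-\mu y})/\Phi$ is log-convex in $y$, so it is at most $(1-z/\Phi)^y$ on $[0,1]$. Thus (2) gives
$$R(\sigma)\le\Big(1-\frac z\Phi\Big)^\sigma\le e^{-\mu\sigma}\exp\Big(\frac{\sigma z}{1-z}\cdot\frac E\Phi\Big).$$
Here $\sigma z\le1-3z/2\le(1-z)(1-z/2)$ and $E/\Phi\le\ln\Phi$. The last factor is therefore at most $\Phi^{1-z/2}\le1+(1-z/2)E$, which proves (11).

Let $i$ attain the maximum in (3), so that $w=k-t_i$ is a level. The numbers $y_j,\dots,y_i,w,a$ lie in $[0,1]$ and sum to $2+y'$. By concavity, moving two of them apart while keeping their sum does not increase their total price. We can do this until at most one lies strictly between $0$ and $1$. Their total price is thus at least $2z+\varphi(y')$, and so
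$$W_i\ge2z-\varphi(w)-\varphi(a)=h+s.$$

Since $(1-z+h)(1-z/2)M\le1$, inequalities (3) and (11) give
$$R_l\le(1-z)^{k-2}\,\frac{(1-z+h)M+E^+}{M+h+s}.$$
By (10), the fraction is at most $1-z-\varepsilon$. $\square$

**THEOREM C.4.** *For every real $k\ge4$ and every $r\ge1$,*
$$\alpha_{\varphi_k}(r,k)\ge1-(1-z)^{k-1}=1-\frac1e-\frac1{2ek}+O(k^{-2}).$$

**PROOF.** If $E\le0$, use Lemma C.1 with $\Phi'=1$. If $E>0$, Lemma C.2 gives
$$\gamma M+E\le\gamma(1-\mu)+\tfrac34s\le(1-z)(\gamma+s).$$
This is (10) with $h=\gamma$ and $\varepsilon=0$.

For the expansion, $\delta=1/(2k^2)+O(k^{-3})$. Hence $\mu(k-1)=(1-1/k)(1+(k-1)\delta)=1-1/(2k)+O(k^{-2})$. $\square$

## D Optimality of the Exponential Price

Now let $k$ be an integer, and define
$$T_k:=(1-1/k)(1-z)^{k-2}.$$
Since $z<1/k<\mu$, we have $T_k<(1-z)^{k-1}<e^{-(k-1)/k}<1/2$ for $k\ge4$.

**LEMMA D.1.** *For every integer $k\ge10$ and every $r\ge1$, it holds that $\alpha_{\varphi_k}(r,k)\ge1-T_k$.*

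**PROOF.** First suppose that $E\le-\delta/8$. We have $\mu(k-1)/8\ge(k-1)/(8k)\ge1/(k-1)$. Lemma C.1 with $\Phi'=1-\delta/8$ then gives
$$R_l\le(1-z)^{k-1}e^{-\delta/(k-1)}\le\frac{(1-z)^{k-1}}{1+\delta/(k-1)}=T_k.$$

From now on let $E>-\delta/8$. We verify (10) with $\varepsilon:=\delta/k$, for which $z+\varepsilon=1/k$. From $z<0.1$ and (8) we get $\mu\le1.06z$, $\delta\le z^2/1.8$ and $\varepsilon<0.001$.

Let $v_k$ be the $k$-th largest price in $OPT$, with $v_k=0$ if $|OPT|<k$. Call a level *short* if at most $k-1$ optimal elements cost more than $w$, and *long* otherwise. A short level has $M\le(k-1)z=1-\mu$ and $\Delta\ge\psi(v_k)$. A long level has $v<v_k$.

*Case 1: $v_k\le0.6z$.* Take $h=z$. Since $(1-1/k)z=(1-\mu)/k$, inequality (10) follows from
$$\frac Mk+E^+\le\frac{1-\mu}{k}+0.9s.\tag{12}$$
In this case every long level has $s\ge0.4z$.

Suppose $E\le0$. Then (12) is immediate for a short level. For a long level it follows from $M\le1$ and $\mu/k\le0.106z\le0.9s$.

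Suppose $E>0$. Then Lemma C.2 gives
$$\frac Mk+E\le\frac{1-\mu}k+0.6s+\Big(\frac1k-\gamma\Big)(M-1+\mu),$$
where $0\le1/k-\gamma\le z/2+\varepsilon\le0.06$. For a short level the last term is nonpositive. For a long level it is at most $0.06(z/2+\mu)\le0.1z\le0.3s$. This proves (12).

*Case 2: $v_k>0.6z$.* Take $h=\gamma$. We have $E^+\le E+\delta/8$ and $\varepsilon M\le0.105\delta$. By Lemma C.2,
$$(\gamma+\varepsilon)M+E^+\le\gamma(1-\mu)+0.6s-\Delta+0.23\delta.$$
Since $1-\mu\le1-1/k$, inequality (10) follows once $\Delta+0.3s\ge0.23\delta$.

For a short level, $\Delta\ge\psi(0.6z)\ge0.18z^2\ge0.32\delta$.

For a long level, (9) gives $k\psi(v)\le(k-7/8)\delta$, that is, $\psi(z)-\psi(v)\ge7\delta/(8k)$. On $[0,z]$ we have $\psi'\le z/(1-z)\le1/(k-1)$. Hence $s\ge\frac78\cdot\frac9{10}\,\delta$, and $0.3s\ge0.236\delta$. $\square$

**LEMMA D.2.** *Fix an integer $k\ge4$. For integers $r\ge2$, it holds that $\alpha_\varphi(r,k)\le1-T_k+O(1/r)$, uniformly over all prices $\varphi$.*

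**PROOF.** Call an element *large* if it costs $1$ and *small* if it costs $1/r$. Scale $\varphi$ so that $\varphi(1)=1$, and let $p:=r\varphi(1/r)$. We apply Lemma A.2 in three cases.

*Case 1: $p\le1$.* Let $O$ consist of $k$ large elements, and take $(k-1)r+1$ small proportional decoys. Then
$$R_J\ge\Big(1-\frac1{kr}\Big)^{(k-1)r+1}\ge e^{-(k-1)/k}-O(1/r).$$

*Case 2: $p\ge2$.* Let $O$ consist of $kr$ small elements, and take $k$ large proportional decoys. Then $R_J=(1-\frac1{kp})^k\ge1-1/p\ge1/2$.

*Case 3: $1<p<2$.* Let $O$ consist of $k-1$ large and $r$ small elements. Then
$$\zeta:=\frac1\Phi=\frac1{k-1+p}\in\Big(\frac1{k+1},\frac1k\Big).$$
The first $J-1$ decoys, chosen below, have total cost $k-2+1/r$. Decoys $J-1$ and $J$ are large.

Define $R_i$ and $m_{o,i}$ by (4) for $i\le J-1$. Put $m_{o,J}:=c(o)R_{J-1}/k$, and note that these numbers sum to $R_{J-1}$. Put $m_{o,J+1}:=m_{o,J}$ for large $o$ and $m_{o,J+1}:=0$ for small $o$. Thus the last decoy covers all that remains of the small optimal elements.

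It follows that $R_J=(1-1/k)R_{J-1}$ and
$$d_J=\frac{(1-\zeta)R_{J-2}}{k}\le\zeta R_{J-2}=d_{J-1}.$$
Since $p>1$, we also have $m_{o,J}=c(o)d_J\le\varphi(c(o))d_J\le m_{o,J-1}$. No large element fits after the decoys. All hypotheses of Lemma A.2 therefore hold.

If $\zeta\le z$, let the first $J-1$ decoys be one small element followed by $k-2$ large ones. Then $R_J\ge(1-1/r)T_k$.

If $\zeta>z$, let them be $(k-3)r+1$ small elements followed by one large one. Each small decoy multiplies the residual by $1-p\zeta/r$, where $p\zeta=1-(k-1)\zeta$. Hence
$$R_J\ge\Big(1-\frac1k\Big)(1-\zeta)\,e^{-(k-3)(1-(k-1)\zeta)}-O(1/r).$$
The main term equals $T_k$ at $\zeta=z$. Its logarithmic derivative is $(k-3)(k-1)-1/(1-\zeta)$, which is positive on $[z,1/k]$. So $R_J\ge T_k-O(1/r)$ in every case. $\square$

Lemmas D.1 and D.2 together determine the optimum.

**THEOREM D.3.** *For every integer $k\ge10$,*
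$$\inf_{r\ge1}\ \sup_\varphi\ \alpha_\varphi(r,k)=\inf_{r\ge1}\alpha_{\varphi_k}(r,k)=1-\Big(1-\frac1k\Big)(1-z)^{k-2}.$$

## E Corollaries of Greedy Price Density

**COROLLARY E.1.** *If $b\ge4r$, one greedy pass achieves the ratio $0.563>5/9$.*

**PROOF.** Use $b/4$ as the upper bound on the original costs. Apply Theorem C.4 with $k=4$, where $z=0.24128\ldots$ $\square$

The corresponding condition for $5/9$ in [1, Lemma B.3] is $b/r\ge(1-\ln(9/4))^{-1}\approx5.289$.

Greedy+Max [7] augments each prefix of density greedy by a fitting element of largest gain and returns the best set found. This does not recover the improvement of Theorem C.4.

**COROLLARY E.2.** *For integer $k\ge4$, the worst-case ratio of Greedy+Max over all $r$ is at most*
$$1-(1-1/k)e^{-(k-2)/k}=1-\frac1e-\frac1{ek}+O(k^{-2}).$$

**PROOF.** Use the instance of Lemma A.2 with $\varphi(y)=y$ and with $O$ consisting of $k$ large elements. Take $(k-2)r+1$ small decoys and then one large decoy, all proportional. Up to the vanishing perturbation, every gain after $i\le J-1$ steps is at most $R_i/k$, and nothing fits after step $J$. Every candidate therefore has value at most $1-(1-1/k)R_{J-1}$. Let $r\to\infty$. $\square$

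The table compares worst-case ratios over all $r$, rounded to four decimals.

| $k$ | Density guarantee [1, 3] | Greedy+Max, at most | Price $\varphi_k$, at least | Any price, at most |
|---|---|---|---|---|
| 4 | 0.5276 | 0.5451 | 0.5633 | 0.5683 |
| 5 | 0.5507 | 0.5610 | 0.5813 | 0.5836 |
| 10 | 0.5934 | 0.5956 | 0.6108 | 0.6108 |

Let $r_0\approx4.92$ be the root above $1$ of $\ln r=2(1-1/r)$. For fixed $r$ and large $b$, Theorems B.3 and C.4 split the $(r,b)$-plane into two regions.

- If $1<r\le r_0$, then $L^*(r)=1/2$. The exponent $\theta^*$ matches the guarantee of Theorem C.4 up to $O(k^{-2})$.
- If $r>r_0$, then $L^*(r)>1/2$. The exponential price strictly beats every $\theta\in[0,1]$.

We do not determine the exact optimum over all prices for $k<10$ or for non-integer $k$. For the integers $4\le k\le9$, Theorem C.4 and Lemma D.2 locate it within $0.0051$.
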